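# Lot-sizing with stock fixed charges: how large must a tight formulation be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Summa and Wolsey showed that, for discrete lot-sizing with a variable upper bound on the initial stock, the convex hull is the intersection of a mixing hull and a knapsack hull, each with a linear-size formulation. They asked for a small tight formulation of the Wagner–Whitin set, in which every stock has such a bound. We give an $n$-period instance with stationary demand, capacity and stock bound that requires $\Omega(n^2)$ inequalities, even if the mixing and knapsack hulls of the whole horizon are supplied free of charge. If only $r$ inequalities are added to these hulls, with $n\le r=o(n^{3/2})$, then for some costs an exact proof of optimality by arbitrary disjunctions on the original 0-1 variables has $\exp(\Omega(n^3/r^2))$ leaves. Finally, for $1\le\kappa\le n/\log^3 n$, we show that the worst-case size of a smallest formulation with $\kappa$ integer variables is $n^2/\kappa$ up to a polylogarithmic factor.

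**Keywords:** mixed integer programming, lot-sizing, stock fixed costs, mixing sets, extension complexity.

## 1 Introduction

Tight extended formulations are a standard tool in single-item lot-sizing, and their size often decides whether they can be used. Di Summa and Wolsey [5] studied the constant-capacity problem with upper bounds and fixed charges on the stocks. They associated with each period $k$ a discrete lot-sizing set $X^k$, a mixing set $M^k$ and a knapsack set $K^k$. For demands not exceeding the capacity, their Theorem 13 states that
$$\operatorname{conv}(X^k)=\operatorname{conv}(M^k)\cap\operatorname{conv}(K^k).$$
The resulting relaxation of the $n$-period problem has size $O(n^2)$, and they truncated it for their computations. They observed that it is not tight for the Wagner–Whitin set $W=\bigcap_kX^k$, and asked for a tight formulation of $W$ small enough to be effective.

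We determine limits on any such improvement. Our results are the following.

(i) On an explicit instance, one must add $\Omega(n^2)$ inequalities to $\operatorname{conv}(\bigcap_kM^k)\cap\operatorname{conv}(\bigcap_kK^k)$ to obtain $\operatorname{conv}(W)$, whatever continuous variables are introduced (Corollary 6). So the decomposition theorem does not extend to the whole horizon, and no third relaxation of subquadratic size repairs it.

(ii) Suppose that $r$ inequalities, independent of the costs, are added, where $n\le r=o(n^{3/2})$. Then for some nonnegative costs, every branch-and-bound tree that closes the gap has $\exp(\Omega(n^3/r^2))$ leaves. The tree may use arbitrary disjunctions on the original 0-1 variables (Theorem 5).

(iii) For $1\le\kappa\le n/\log^3n$, every formulation of $\operatorname{conv}(W)$ with $\kappa$ general integer variables has $\Omega(n^2/(\kappa\log n))$ inequalities on the same instance (Theorem 7). On every instance, $\kappa$ binary variables and $O(n^2\log^3n/\kappa)$ inequalities suffice (Theorem 10). Here no hull is supplied free of charge.

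Without fixed charges on stocks, Pochet and Wolsey [13] gave a formulation of size $O(n^2)$ for the constant-capacity Wagner–Whitin set. For uncapacitated production, fixed charges on stocks were studied by Van Vyve and Ortega [14] and by Atamtürk and Küçükyavuz [2]. We know of no published superlinear lower bound for $W$.

Dey and Shah [4] proved that the natural formulation of uncapacitated lot-sizing can require exponentially many nodes under general split disjunctions. Their result concerns one formulation, whereas (ii) covers all formulations of a given size. Lower bounds for formulations with integer variables were obtained by Hildebrand, Weismantel and Zenklusen [9] and by Cevallos, Weltge and Zenklusen [3]. Their applications, such as matching, have no compact linear formulation. In (iii) the whole trade-off lies in the polynomial range.

Our counting arguments are versions of the rectangle covering method [15, 6]. The conditioning step in them is the density restoration of Göös et al. [8]. The use of residue classes extends the midpoint argument of Lubin, Vielma and Zadik [10]. The upper bound adapts the sorting-network formulation of Goemans [7].

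In §2 we construct the instance and exhibit non-optimal plans that the mixing and knapsack hulls cannot distinguish from optimal ones. Results (i) and (ii) are proved in §3, and (iii) in §4. Extensions and limitations are discussed in §5.

## 2 The Wagner–Whitin set and a stationary instance

Given demands $d_t\ge0$, stock bounds $u_t\ge0$ and a capacity $C>0$, let $W$ be the set of points $z=(s,y,w)$ such that
$$s_{k-1}+C\sum_{t=k}^{l}y_t\ge\sum_{t=k}^{l}d_t,\qquad 1\le k\le l\le n,\tag{1}$$
$$0\le s_t\le u_tw_t,\quad w_t\in\{0,1\},\qquad 0\le t<n,\tag{2}$$
$$y_t\in\{0,1\},\qquad 1\le t\le n.\tag{3}$$
We write $\sigma(z)=(y,w)$. The set $M=\bigcap_kM^k$ is obtained by replacing (3) with $y\in\mathbb Z^n_+$. The set $K=\bigcap_kK^k$ consists of the 0-1 vectors $(y,w)$ that satisfy (1) with $u_{k-1}w_{k-1}$ in place of $s_{k-1}$, so $K=\sigma(W)$. Define
$$R=\{z\in\operatorname{conv}(M):\sigma(z)\in\operatorname{conv}(K)\}.$$

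All lower bounds concern the instance
$$I_n:\qquad d_t=n,\qquad C=2n-1,\qquad u_t=n^2\qquad\text{for all }t.$$
For this instance, the theorem quoted in §1 gives $R\subseteq\bigcap_k\operatorname{conv}(X^k)$. Moreover $\operatorname{conv}(M)$ is a polyhedron, being the convex hull of a mixed-integer set with rational data [11].

We consider polyhedra $Q$ in the variables $z$ and any number of further variables. The *size* of $Q$ is the number of inequalities in its description, equations being free. Its projection onto $z$ is $\operatorname{proj}(Q)$. Logarithms are in base 2.

### 2.1 Triangular plans

Fix an integer $m$ with $6\le m\le n/30$. Split the horizon into
$$g=\lfloor n/(30m)\rfloor\ge n/(60m)$$
*blocks* of $30m$ periods, followed by some leftover periods. Within a block we number the periods $1,\dots,30m$. Period $t$ owns the variables $s_{t-1},w_{t-1},y_t$.

Take integers $p\in[16m,19m]$ and $j\in[22m,30m]$, and put $i=2p-j\in[2m,16m]$. The *triangle* $\Delta(i,p,j)$ is the plan for a block that produces

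- $n$ units in each period before $i$ or after $j$,
- $n+p-i$ units in period $i$,
- $C$ units in each of the periods $i+1,\dots,p$,
- nothing in periods $p+1,\dots,j$.

As $3m\le p-i\le14m<n$, the capacity is respected. The stocks are
$$s_t=\begin{cases}(t-i)(n-1)+p-i=n(j-t)-C(p-t),&i\le t\le p,\\ n(j-t),&p\le t\le j,\end{cases}\tag{4}$$
and zero elsewhere, so they never exceed $14mn$. We set $y_t=0$ exactly for $p<t\le j$, and $w_t=1$ exactly for $i\le t<j$.

Let $V=\{0,\dots,m\}\times\{0,\dots,3m\}$. For $(a,b)\in V$ we call $a$ the *row*, and we write
$$\Delta(a,b)=\Delta(10m-2a,\ 16m+b,\ 22m+2a+2b).$$
For $v\in V^g$, let $z(v)\in W$ follow $\Delta(v_\beta)$ in each block $\beta$, with $y=1$ and $s=w=0$ in the leftover periods.

Given an integer $l\in[-1,3m]$ and signs $\varepsilon:\{0,\dots,m\}\to\{\pm1\}$, define
$$F(l,\varepsilon)=\{(a,b)\in V:\varepsilon(a)(b-l)\ge0\}.$$
The fixed charges allow us to make any such set optimal.

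**Lemma 1** *For every $l$ and $\varepsilon$ there are nonnegative integer costs of magnitude $O(n^3)$ on the variables of a block, and a number $\omega$, such that every point of $W$ costs at least $\omega$ on the block, and $\Delta(a,b)$ costs $\omega+|b-l|-\varepsilon(a)(b-l)$.*

*Proof.* Let $l'=16m+l$. Put $\bar\varepsilon(10m-2a)=\varepsilon(a)$, and $\bar\varepsilon(i)=1$ for all other $i$. Define
$$H(i)=4(16m+1-i)-\bar\varepsilon(i)\quad(1\le i\le16m),\qquad H(16m+1)=0.$$
For $1\le t\le16m$, give $s_t$ the cost $h_t=H(t)-H(t+1)\in[2,6]$. By (4), the holding cost of $\Delta(i,p,j)$ is $G(i)+H(i)p$, where $G(i)=\sum_{t=i}^{16m}h_t\big((t-i)(n-1)-i\big)$. Let
$$\begin{aligned}\alpha(i)&=i^2-G(i)+\bar\varepsilon(i)l'-\Lambda i,\\ \gamma(p)&=4p^2-4(16m+1)p+|p-l'|+2\Lambda p,\\ \delta(j)&=-j^2-\Lambda j.\end{aligned}$$
Since $|G(i)-G(i+1)|=O(n^2)$, some integer $\Lambda=O(n^2)$ makes $\alpha$ and $\delta$ decreasing and $\gamma$ increasing. Also $\gamma$ is convex. From $j=2p-i$ we obtain
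$$G(i)+H(i)p+\alpha(i)+\gamma(p)+\delta(j)=|p-l'|-\bar\varepsilon(i)(p-l')\ge0.\tag{5}$$
Now assign the cost

- $\alpha(t)-\alpha(t+1)$ to $w_t$, for $2m\le t<16m$;
- $\gamma(t)-\gamma(t-1)$ to $y_t$, for $16m<t\le19m$;
- $\delta(t-1)-\delta(t)$ to $y_t$, for $22m<t\le30m$.

By telescoping, every triangle costs a common constant plus (5). Let $\Gamma=O(n^3)$ be an integer exceeding all these costs, and add to the objective the term
$$\Gamma\Big(\sum_{19m<t\le22m}y_t+\sum_{22m<t\le30m}(y_t+w_{t-1})\Big).\tag{6}$$
The bracket equals $8m$ on every triangle. It is at least $8m$ on $W$, because (1)–(3) imply $y_t+w_{t-1}\ge1$.

It remains to show that each $z\in W$ costs at least as much as some triangle. This is clear if the bracket exceeds $8m$. Otherwise $y_t=0$ for $19m<t\le22m$, and $y_t+w_{t-1}=1$ for $t>22m$. In the latter range we cannot have $y_t=1$ and $y_{t+1}=0$, since (1) would give $s_{t-1}\ge2n-C=1$. Hence there is $j\in[22m,30m]$ with $y_t=0$ for $19m<t\le j$ and $y_t=1$ for $t>j$.

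Put $p=16m+\sum_{16m<t\le19m}y_t$ and $i=2p-j$. For $i\le t\le16m$, (1) gives $s_t\ge n(j-t)-C(p-t)>0$, and thus $w_t=1$. The set-up costs are nondecreasing on $(16m,19m]$. Therefore $z$ costs at least as much as $\Delta(i,p,j)$. ∎

### 2.2 The mixing and knapsack relaxations

A *pattern* is a pair $\pi=(l,\varepsilon)$ with
$$m\le l\le2m,\qquad\varepsilon(0)=\varepsilon(1)=1,\qquad\varepsilon(m-1)=\varepsilon(m)=-1.$$
The rows $2,\dots,m-2$ are *free*. For each free row $a$, the point $(a,l-\varepsilon(a))$ is a *neighbour* of $\pi$. Under the costs of Lemma 1, the points of $F(\pi)$ cost $\omega$ and the neighbours cost $\omega+2$.

**Lemma 2** *Fix triangles in all blocks but one, and let $z(a,b)$ be the plan that follows $\Delta(a,b)$ in the remaining block. Let $e$ be a neighbour of a pattern $\pi$.*

*(a) $\sigma(z(e))$ is an affine combination of the vectors $\sigma(z(f))$, $f\in F(\pi)$.*

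*(b) A valid inequality for $M$ that is tight at $z(f)$ for all $f\in F(\pi)$ is tight at $z(e)$.*

*Proof.* We first determine how the relevant quantities depend on $(a,b)$. The vector $\sigma_{a,b}=\sigma(z(a,b))$ is a sum of three functions depending respectively on $i$, $p$ and $j$, that is, on $a$, $b$ and $a+b$.

Now take an inequality as in (b), with coefficients $h_t$ on $s_t$ and $q_t$ on $y_t$. It is tight at $z(0,3m)$. For $16m\le t<19m$, this plan produces full batches in periods $t$ and $t+1$ and has $C\le s_t\le u_t-C$. Moving a batch between the two periods changes $(y_t,y_{t+1},s_t)$ by $\pm(1,-1,C)$, and both resulting points lie in $M$. Hence
$$q_{t+1}-q_t=Ch_t,\qquad16m\le t<19m.\tag{7}$$

Let $\Phi(a,b)$ be the slack of the inequality at $z(a,b)$. By (4), each stock $s_t$ with $t<16m$ is affine in $p$, with coefficients depending only on $i$. For $t\ge16m$ we have $s_t=n(j-t)^+-C(p-t)^+$. The remaining terms of $\Phi$ that involve $p$ are therefore
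$$\sum_{16m<t\le p}q_t-C\sum_{16m\le t<p}h_t(p-t).$$
By (7), this expression has the constant increment $q_{16m}$. It follows that
$$\Phi(a,b)=\phi_1(a)+b\,\phi_2(a)+\phi_3(a+b)\tag{8}$$
for some functions $\phi_1,\phi_2,\phi_3$.

The reflection $(a,b)\mapsto(m-a,3m-b)$ preserves both functional forms and permutes the sets $F(\pi)$. We may thus assume that $e=(a,l+1)$ with $\varepsilon(a)=-1$. Then
$$\sigma_{a,l+1}+\sigma_{1,l}+\sigma_{0,l+a}=\sigma_{a,l}+\sigma_{0,l+1}+\sigma_{1,l+a},$$
because the two sides have the same first indices, second indices and index sums. All five points other than $e$ lie in $F(\pi)$, which proves (a). By (8),
$$\Phi(a,l+1)-2\Phi(a,l)+\Phi(a,l-1)=\Phi(0,l+a+1)-2\Phi(0,l+a)+\Phi(0,l+a-1).$$
Again all points other than $e$ lie in $F(\pi)$, so $\Phi(e)=0$. ∎

## 3 Linear formulations and branching

In this section $Q$ has size $r\le nm/1440\le gm^2/24$ and satisfies $W\subseteq\operatorname{proj}(Q)$. For each $v\in V^g$, fix $\hat z(v)\in Q$ projecting to $z(v)$. An inequality of $Q$ is called tight or strict *at $v$* if it is so at $\hat z(v)$.

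Given patterns $\pi_1,\dots,\pi_g$, we write $F_\beta=F(\pi_\beta)$. We use the costs of Lemma 1 in each block and zero costs in the leftover periods. The plans $z(v)$ with $v\in\prod_\beta F_\beta$ are then optimal over $W$, and we denote their cost by $\mathrm{opt}$.

A *certificate* is a finite family of convex sets covering $K$ such that, for each member $\mathcal K$,
$$\text{every }z\in R\cap\operatorname{proj}(Q)\text{ with }\sigma(z)\in\mathcal K\text{ costs at least }\mathrm{opt}.\tag{9}$$
Consider a branch-and-bound tree that closes the gap over $R\cap\operatorname{proj}(Q)$ using disjunctions on $(y,w)$. Its leaves form a certificate. This remains true if arbitrary cuts in $(y,w)$, valid for the points of $K$ at a node, are added at that node.

### 3.1 A small formulation misses most patterns

Let $T\subseteq\{1,\dots,g\}$ and $\tau\in V^T$. For $\beta\notin T$ and $e\in V$, let $\tau[\beta,e]\in V^g$ agree with $\tau$ on $T$, equal $e$ in block $\beta$, and equal $(0,3m)$ elsewhere. Note that $(0,3m)\in F(\pi)$ for every pattern $\pi$.

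We say that $Q$ *resolves* $\tau$ if, for every $\beta\notin T$ and every neighbour $e$ of $\pi_\beta$, some inequality of $Q$ is

- strict at $\tau[\beta,e]$, and
- tight at $\tau[\beta',f]$ for all $\beta'\notin T$ and $f\in F_{\beta'}$.

This event depends only on the patterns outside $T$.

**Lemma 3** *Fix $\tau\in V^T$ with $|T|\le g/2$. If the patterns are independent and uniform, then $Q$ resolves $\tau$ with probability at most $(2/3)^{g/4}$.*

*Proof.* Suppose that this event $E$ has larger probability. Choose a set $J$ of blocks outside $T$ and patterns $\rho$ on $J$ so as to maximize
$$(2/3)^{|J|}\Pr[E\mid\pi_J=\rho].$$
Comparison with $J=\varnothing$ gives $|J|<g/4$. So the set $I$ of blocks outside $T\cup J$ has $|I|>g/4$. Let $\nu$ be the distribution of the patterns conditioned on $E$ and $\pi_J=\rho$. Maximality and Bayes' rule give
$$\nu[\pi_{J'}=\rho']\le(3/2)^{|J'|}\Pr[\pi_{J'}=\rho']\qquad\text{for all }J'\subseteq I\text{ and all }\rho'.\tag{10}$$

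Fix an inequality of $Q$. For $\beta\in I$ and a free row $a$, let $B_{\beta a}$ be the set of $b$ such that the inequality is strict at $\tau[\beta,(a,b)]$. Let $\lambda$ be the number of nonempty sets $B_{\beta a}$. Call the inequality *useful* if $\{a\}\times B_{\beta a}$ is disjoint from $F_\beta$ for all these pairs $(\beta,a)$. If it is useful, let $N$ count the pairs with $l_\beta-\varepsilon_\beta(a)\in B_{\beta a}$. Otherwise let $N=0$.

A pair can be counted only if $l_\beta$ equals $\min B_{\beta a}-1$ or $\max B_{\beta a}+1$. Under the uniform distribution this has probability at most $2/(m+1)$. Once all the $l_\beta$ are given, usefulness leaves at most one choice for each of $\lambda$ independent signs. So the uniform expectation of $N$ is at most $2\lambda2^{-\lambda}/(m+1)$. As $N$ depends on at most $\lambda$ patterns, (10) yields
$$\mathbb E_\nu N\le\frac{2\lambda(3/4)^\lambda}{m+1}<\frac3{m+1}.$$

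On $E$, each of the $|I|(m-3)$ pairs is counted for some inequality. Since $m\ge6$, we get
$$r\ge|I|(m-3)(m+1)/3>gm^2/24,$$
a contradiction. ∎

### 3.2 The size of a certificate

For a convex set $\mathcal K$, let $\mathcal C=\{v\in\prod_\beta F_\beta:\sigma(z(v))\in\mathcal K\}$, and let $\mathcal C_\beta\subseteq F_\beta$ be its projection on block $\beta$. We abbreviate $\sigma(\Delta(e))$ to $\sigma(e)$ and define
$$T(\mathcal K)=\{\beta:\operatorname{aff}\sigma(\mathcal C_\beta)\ne\operatorname{aff}\sigma(F_\beta)\}.$$

**Lemma 4** *If $\mathcal K$ satisfies (9) and $v\in\mathcal C$, then $Q$ resolves the restriction of $v$ to $T(\mathcal K)$.*

*Proof.* Write $T=T(\mathcal K)$ and $\tau=v_T$. Consider the marginals of the uniform distribution on $\mathcal C$. For $\beta\notin T$, the mean of $\sigma$ under the marginal lies in the relative interior of $\operatorname{conv}\sigma(\mathcal C_\beta)$, and hence in that of $\operatorname{conv}\sigma(F_\beta)$. We can therefore replace this marginal by a distribution with support exactly $F_\beta$ and the same mean of $\sigma$.

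Let $\bar x\in Q$ be the mean of $\hat z$ under the product of the resulting marginals. Then $\sigma(\bar x)\in\mathcal K\cap\operatorname{conv}(K)$. Every $\tau[\beta',f]$ with $\beta'\notin T$ and $f\in F_{\beta'}$ has positive weight in $\bar x$.

Suppose that $Q$ does not resolve $\tau$, as witnessed by $v^*=\tau[\beta,e]$. By Lemma 2(a), some affine combination $x'$ of the points $\hat z(\tau[\beta,f])$, $f\in F_\beta$, satisfies $\sigma(x')=\sigma(z(v^*))$. Put
$$x=\bar x+\theta\,(x'-\hat z(v^*)),\qquad\theta>0.$$

Take an inequality in the description of $Q$ or of $\operatorname{conv}(M)$ that is tight at $\bar x$. It is tight at all points of positive weight, hence at $x'$. It is also tight at $v^*$. For an inequality of $Q$ this follows from the choice of $v^*$, and for one of $\operatorname{conv}(M)$ it follows from Lemma 2(b).

Thus, for small $\theta$, the point $x$ lies in $Q$ and projects into $\operatorname{conv}(M)$. It has $\sigma(x)=\sigma(\bar x)$ and costs $\mathrm{opt}-2\theta$, contrary to (9). ∎

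These two lemmas give our first lower bound.

**Theorem 5** *Consider $I_n$ and an integer $m$ with $6\le m\le n/30$. Let $Q$ have size at most $nm/1440$, with $W\subseteq\operatorname{proj}(Q)$. Then there are nonnegative integer costs of magnitude $O(n^3)$ for which*

*(a) some point of $R\cap\operatorname{proj}(Q)$ costs less than every point of $W$, and*

*(b) every certificate has at least $\frac1{24}\exp\big(n/(54000\,m^2)\big)$ members.*

*Proof.* For each pattern $\pi$, fix a subset of $F(\pi)$ that $\sigma$ maps bijectively to an affine basis of $\sigma(F(\pi))$. Since $\sigma$ is a sum of functions of $a$, $b$ and $a+b$, this subset has at most $m+3m+4m+1\le9m$ elements.

Draw the patterns uniformly, and then draw each $v_\beta$ uniformly from the subset chosen for $\pi_\beta$, independently across blocks. Call $v$ *bad* if $Q$ resolves $v_T$ for some $T$ with $|T|\le g/100$. By the entropy bound on binomial sums, there are at most $2^{0.081g}$ such sets $T$. For each of them, $v_T$ is independent of the patterns outside $T$. By Lemma 3,
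$$\Pr[v\text{ is bad}]\le2^{0.081g}(2/3)^{g/4}\le2^{-g/16}<23/24.$$
Fix patterns for which $v$ is bad with probability less than $23/24$.

Let $\mathcal K$ satisfy (9) and contain $\sigma(z(v))$ for some outcome $v$ that is not bad. By Lemma 4, $|T(\mathcal K)|>g/100$. The whole space has $T=\varnothing$, so it violates (9). This proves (a).

For $\beta\in T(\mathcal K)$, the set $\mathcal C_\beta$ misses an element of the chosen subset. Hence
$$\Pr[\sigma(z(v))\in\mathcal K]\le\Big(1-\frac1{9m}\Big)^{g/100}\le\exp\Big(-\frac n{54000\,m^2}\Big).$$
A certificate must cover the outcomes that are not bad, which have probability at least $1/24$. This proves (b). ∎

Taking $m=\lceil1440r/n\rceil$ gives statement (ii) of the introduction. Taking $m=6$ shows that the full relaxation of [5], even with the knapsack and mixing hulls added, needs $2^{\Omega(n)}$ leaves. Taking $m=\lfloor n/30\rfloor$ gives the following.

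**Corollary 6** *For $I_n$ with $n\ge180$, every $Q$ with $R\cap\operatorname{proj}(Q)=\operatorname{conv}(W)$ has size greater than $n^2/86400$. In particular, so does every extended formulation of $\operatorname{conv}(W)$.*

## 4 Formulations with integer variables

Following [9, 3], a *formulation with $\kappa$ integer variables* is a polyhedron $Q$ with a distinguished vector $\zeta$ of $\kappa$ variables such that
$$\operatorname{conv}\big(\operatorname{proj}\{x\in Q:\zeta(x)\in\mathbb Z^\kappa\}\big)=\operatorname{conv}(W).$$
The integer variables may be new, and they need not be bounded.

### 4.1 A lower bound

**Theorem 7** *For $I_n$ with $n$ sufficiently large and $1\le\kappa\le n/\log^3n$, every formulation with $\kappa$ integer variables has size $\Omega(n^2/(\kappa\log n))$.*

*Proof.* We may assume that the size $r$ is at most $n^2$. Let $m=\lfloor n/(300\kappa\log n)\rfloor$. Then $m=\Omega(\log^2n)$ and $g\ge8\kappa\log n$.

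Each $z(v)$ is an extreme point of $\operatorname{conv}(W)$, since $(y,w)$ is binary and $s$ is the least feasible vector given $y$. So it has a lift $\hat z(v)\in Q$ with an integer vector $\zeta(v)$.

*Choice of a well-spread set of plans.* Let $v$ be uniform in $V^g$. Some residue class $\mathcal D$ of $\mathbb Z^\kappa$ modulo $n^2$ contains $\zeta(v)$ with probability at least $n^{-2\kappa}$. Choose a nonempty affine space $A\subseteq\mathbb R^\kappa$, a set of blocks $J$ and $\rho\in V^J$ so as to maximize
$$3^{-\dim A}(2/3)^{|J|}\Pr[\zeta(v)\in\mathcal D\cap A\mid v_J=\rho].$$
The maximum is at least $(3n^2)^{-\kappa}$, so $|J|\le4\kappa\log n\le g/2$. Let $I$ be the complement of $J$, and let $\nu$ be uniform on
$$\mathcal C=\{v:v_J=\rho,\ \zeta(v)\in\mathcal D\cap A\}.$$
Maximality has two consequences:

1. An event depending on $t$ blocks of $I$ has $\nu$-probability at most $(3/2)^t$ times its uniform probability.
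2. If $\mathcal F\subseteq\mathcal C$ and $\nu(\mathcal F)>1/3$, then $\operatorname{aff}\zeta(\mathcal F)=A$.

*A random test.* Fix $v\in\mathcal C$ and $\beta\in I$, and write $v_\beta=(a,b)$. Put $l=b-1$ and $\varepsilon(a)=-1$, and choose all other signs independently and uniformly. Let
$$\mathcal F=\{v'\in\mathcal C:v'_\beta\in F(l,\varepsilon)\}.$$
By property 1, row $a$ of block $\beta$ has $\nu$-probability at most $1/4$. A point in another row belongs to $F(l,\varepsilon)$ either before or after all the random signs are reversed. Hence $\nu(\mathcal F)\ge3/8$ with probability at least $1/2$.

We claim that in this case some inequality of $Q$ *passes the test*, meaning that it is strict at $v$ and tight on $\mathcal F$. Suppose not. Select $n^2$ members of $\mathcal F$, with repetitions allowed, so that each inequality that is strict somewhere on $\mathcal F$ is strict at a selected member. The average $\bar x$ of their lifts has $\zeta(\bar x)$ integer, because the $n^2$ integer vectors are congruent modulo $n^2$.

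By property 2, some affine combination $x'$ of lifts of members of $\mathcal F$ has $\zeta(x')=\zeta(v)$. Every inequality tight at $\bar x$ is tight at $x'$ and at $v$. So for small $\theta>0$, the point $\bar x+\theta(x'-\hat z(v))$ lies in $Q$ and has $\zeta$ integer. Under the costs of Lemma 1 on block $\beta$, it costs $\omega-2\theta$. This contradiction proves the claim.

Now draw $v$ from $\nu$. The probabilities of passing, summed over all inequalities and all $\beta\in I$, total at least $|I|/2$.

*The contribution of one inequality.* Let $S\subseteq\mathcal C$ be the set where the inequality is strict. Let $\lambda_\beta$ be the number of rows met by the projection $S_\beta$ of $S$ on block $\beta$. Passing requires that $v\in S$ and that $v_\beta$ be the first point of $S_\beta$ in its row. It also leaves at most one choice for each of $\lambda_\beta-1$ random signs.

Call $\beta\in I$ *narrow* if $\lambda_\beta\le(m+1)/3$, and let $t$ be the number of narrow blocks. Membership in $S$ confines each narrow block to at most a third of the rows. By property 1, a narrow block $\beta$ contributes at most
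$$2^{1-\lambda_\beta}\Big(\frac32\Big)^t\frac{\lambda_\beta}{|V|}\,3^{1-t}\le\frac3{2|V|}\,2^{1-t}.$$
Together the narrow blocks contribute at most $3/(2|V|)$.

Any other block contributes at most $\frac32\lambda_\beta2^{1-\lambda_\beta}/|V|$, where $\lambda_\beta>m/3=\Omega(\log^2n)$. For large $n$ these terms sum to at most $1/(2|V|)$.

Thus $|I|/2\le2r/|V|$, and so $r\ge g|V|/8\ge nm/160$. ∎

### 4.2 A nearly matching formulation

We now allow arbitrary data, scaled so that $C=1$. We use the following lemma, whose proof is in the appendix.

**Lemma 8** *Let $N\ge2$, and let $a_t,b_t$ $(0\le t\le N)$ be nondecreasing sequences of nonnegative integers with $a_t+b_t\le t$. For $0\le j\le N$, let $P_j\subseteq\mathbb R^N$ be the convex hull of the incidence vectors of the sets $Z\subseteq\{1,\dots,j\}$ with*
$$|Z|=b_j,\qquad b_t\le|Z\cap\{1,\dots,t\}|\le t-a_t\quad(t\le j).$$
*Then $\{(\lambda,x):\lambda\ge0,\ x\in\sum_j\lambda_jP_j\}$ has an extended formulation of size $O(N\log^2N)$.*

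Call $z\in W$ *minimal* if $s_{t-1}=(s_t+d_t-y_t)^+$ for all $t$, with $s_n=0$, and $w_t=1$ only when $s_t>0$. It suffices to construct systems whose solutions $(s',y,w')$ include the minimal points and lie in $\operatorname{conv}(W)$. We can then append
$$w'_t\le w_t\le1,\qquad s'_t\le s_t\le u_tw_t.$$
This captures all of $W$. It does not leave $\operatorname{conv}(W)$, because the affine maps that set $w_t=1$ or $s_t=u_tw_t$ send $W$ into itself.

Let $W[k,l]$ denote the set (1)–(3) for periods $k+1,\dots,l$. Points of such sets on consecutive intervals can be concatenated, provided that all but the first have zero initial stock.

Put $D_t=d_1+\dots+d_t$ and $Y_{tl}=y_{t+1}+\dots+y_l$. Suppose that in a minimal point $s_t>0$ and the next zero stock is $s_l$. Then
$$w_t=1,\qquad s_t=D_l-D_t-Y_{tl},\qquad\lceil D_l-D_t-u_t\rceil\le Y_{tl}\le\lceil D_l-D_t\rceil-1.\tag{11}$$
Integer bounds on the sums $Y_{tl}$, together with $0\le y\le1$, define an integral polytope, since the matrix has consecutive ones.

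**Proposition 9** *The polytope $\operatorname{conv}(W)$ has an extended formulation of size $O(n^2\log^2n)$.*

*Proof.* Cut a minimal point at its zero stocks. Each resulting piece, on an interval $(k,l]$, is of one of three types:

1. $k=l-1$ and $d_l=y_l=s_k=w_k=0$.
2. $k=0$, and (11) holds for $0\le t<l$.
3. $s_k=w_k=0$, $y_{k+1}=1$, $Y_{kl}\ge D_l-D_k$, and (11) holds for $k<t<l$.

Conversely, every such piece with binary $y$ lies in $W[k,l]$.

Form an acyclic network on $0,\dots,n$ with an arc $(k,l)$ for each type that has a piece on $(k,l]$. Let $\lambda$ be a unit flow from $0$ to $n$. Require $z$ to lie in the sum, over all arcs, of the flow times the convex hull of the pieces of the arc, padded with zeros. By path decomposition, the resulting set contains the minimal points and lies in $\operatorname{conv}(W)$. It remains to express the contribution of the arcs entering a node $l$.

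Types 1 and 2 need $O(n)$ inequalities, by the integrality noted above.

For type 3, number the periods $l,l-1,\dots,k+2$ as $1,\dots,j$, and let $Z$ be the set of those without a set-up. The bounds (11) prescribe least numbers of set-ups and of idle periods in each prefix, independently of $k$. Let $a_t$ and $b_t$ be the running maxima of these requirements, starting from zero. Then $a_t+b_t\le t$ up to the largest $j$ for which a piece exists.

If $j\ge1$, the condition $Y_{kl}\ge D_l-D_k$ forces $Y_{k+1,l}$ to its upper bound in (11). So whenever pieces exist on $(k,l]$, they correspond exactly to the sets $Z$ defining $P_j$.

Finally, the piece is an affine function of the incidence vector of $Z$, with linear part independent of $k$. Only the stocks need checking. Since $Y_{k+1,l}$ is fixed, the quantity $s_t+Y_{\max(t,k+1),l}$ is constant over the pieces of the arc for every $t<l$. Thus Lemma 8 expresses the contribution of the type 3 arcs entering $l$ with $O(n\log^2n)$ inequalities. ∎

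**Theorem 10** *For all data and $1\le\kappa\le n$, the polytope $\operatorname{conv}(W)$ has a formulation with at most $\kappa$ integer variables, all binary, and size $O(n^2\log^3n/\kappa)$.*

*Proof.* Let $S=\lfloor\kappa/(2\lceil\log(n+1)\rceil)\rfloor$. If $S=0$, use Proposition 9. Otherwise split the horizon into $S$ segments of at most $\lceil n/S\rceil$ periods, and impose the formulation of Proposition 9 on each. This takes $O(n^2\log^3n/\kappa)$ inequalities.

For each segment, the binary variables encode two numbers, each naming at most one of its stock indices. The named indices and $n$ are *marked*, and we impose $s_t=w_t=0$ at every marked $t<n$. The marks cut the horizon into intervals $(k,l]$. Such an interval is *inner* if $k$ and $l$ are named by the same segment, and *outer* otherwise. On an outer interval, impose (11) for every unmarked $t\in[k,l)$. If $k$ is marked, impose also $Y_{kl}\ge\lceil D_l-D_k\rceil$.

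A minimal point is feasible when the first and last zero stock of each segment are named. Conversely, fix the binary variables. The restriction of a solution to an interval lies in $\operatorname{conv}(W[k,l])$. For inner intervals this follows from the formulation of the segment, and for outer intervals from integrality. The stocks at the marks vanish, so the solution lies in $\operatorname{conv}(W)$.

We finally show that these conditional constraints need only $O(n\log n)$ inequalities and no further integer variables. A Boolean gate with 0-1 inputs is enforced by $O(1)$ inequalities on a continuous output variable. A 0-1 quantity can switch a constraint on or off by a big-$M$ term, as all variables are bounded.

For each $t$, circuits with $O(\log n)$ gates decide whether $t$ is marked and whether period $t+1$ lies in an outer interval. Let $l$ be the first mark after $t$. We store at $t$ the numbers $D_l$, $\lfloor D_l\rfloor$ and $Y_{0l}$. We also store the binary digits of the rank of the fractional part $\{D_l\}$ among $\{D_1\},\dots,\{D_n\}$. These values are set directly if $t+1$ is marked, and are copied from $t+1$ otherwise.

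For the constants $x=D_t$ and $x=D_t+u_t$ we have
$$\lceil D_l-x\rceil=\lfloor D_l\rfloor-\lfloor x\rfloor+\mathbf 1\big[\{D_l\}>\{x\}\big].$$
The last term compares the stored rank with a constant, which takes $O(\log n)$ gates. All the required constraints are now linear in the available variables. ∎

## 5 Concluding remarks

The proofs of Theorems 5 and 7 need only that $Q$ contain lifts of the plans $z(v)$. These plans are extreme solutions of the full model $LS\text{-}CC\text{-}SVUB$ of [5], of which $W$ is a relaxation. Both lower bounds therefore hold for that model as well, with zero unit production costs. Our upper bounds are proved only for $W$, and we make no claim that they are practical.

Theorem 5 uses the stock bound only through $u_t\ge14mn$. So if the storage space in $I_n$ is changed to $U\ge48$ batches, $\Omega(n\min\{n,U\})$ further inequalities are still necessary.

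The branching bound concerns exact optimality, and we have not estimated the gap that remains. It does not cover branching on auxiliary variables or cost-dependent cuts involving the stocks. It becomes trivial at size $n^{3/2}$, and we do not know what general disjunctions can achieve between sizes $n^{3/2}$ and $n^2$.

## A Proof of Lemma 8

*A queue.* At time $t=1,\dots,N$, insert item $t$ into a queue. Then remove $a_t-a_{t-1}$ items as *rejected* and $b_t-b_{t-1}$ items as *selected*. This is possible because $a_t+b_t\le t$. However the items are chosen, the set $Z_j$ selected by time $j$ is one of the sets defining $P_j$. Indeed, the items removed by time $t$ already enforce the two bounds for the prefix $t$.

Given distinct weights, the *greedy* execution always rejects the lightest item in the queue and selects the heaviest. We claim that it maximizes the weight of $Z_j$ for every $j$. Suppose that an optimal $Z$ agrees with all removals so far, and that the next removal, at time $t\le j$, selects $x\notin Z$. The lower bound for the prefix $t$ shows that $Z$ contains another item $x'$ of the queue. Exchange $x'$ for $x$. Earlier prefixes remain feasible because of the items already removed, and the counts in the other prefixes do not change. The weight increases, a contradiction. A rejection is handled in the same way, using the upper bound.

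*A comparator network.* We use a doubling schedule of the kind found in oblivious simulations [12]. Keep the queue in an array. An insertion appends a cell, a rejection removes the first cell, and a selection removes the last. Number the at most $2N$ operations consecutively. After operation $e$, let $2^h$ be the largest power of two dividing $e$. Sort jointly the first $2^{h+2}$ and the last $2^{h+2}$ cells, or all cells if these overlap.

We show by induction that the $2^h$ lightest and $2^h$ heaviest items, or all items if there are fewer, then stand in order at their respective ends. If $e=2^h$, the whole array has been sorted.

Otherwise $2^{h+1}$ divides $e'=e-2^h$. Each item in question was either inserted after operation $e'$, or was among the $2^{h+1}$ lightest or heaviest at that time. So it started within $2^{h+1}$ cells of an end. Each operation increases its distance from the nearer end by at most one. Each intermediate sort leaves it in place or puts it within $2^{h+1}$ cells of an end. It is therefore among the cells sorted after operation $e$, which completes the induction.

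The network thus performs the greedy execution. Sorting $k$ cells takes $O(k\log k)$ comparators [1], so the network has $O(N\log^2N)$ comparators.

*The linear system.* As in [7], put a variable on each wire, with $x$ on the input wires, and require $\lambda\ge0$. An output selected at time $t$ has value $\sum_{j\ge t}\lambda_j$, and every other output has value zero. For a comparator with inputs $\xi_1,\xi_2$, light output $\xi_-$ and heavy output $\xi_+$, impose
$$\xi_1+\xi_2=\xi_-+\xi_+,\qquad\xi_1\ge\xi_-,\qquad\xi_2\ge\xi_-.$$

In any solution, $(\xi_1,\xi_2)$ is a convex combination of the two orderings of $(\xi_-,\xi_+)$. Replace the comparators by independent random switches with the corresponding probabilities. By backward induction, each wire carries the expected value of the output to which it is routed. Every setting of the switches is an execution of the queue. Hence $x=\mathbb E\sum_j\lambda_j\chi(Z_j)\in\sum_j\lambda_jP_j$, where $\chi$ denotes the incidence vector.

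Conversely, each vertex of $\sum_j\lambda_jP_j$ is the unique maximizer of some distinct weights. It therefore equals $\sum_j\lambda_j\chi(Z_j)$ for a greedy execution. Give each wire the value of the output reached by its item. Consider two items that meet at a comparator. If the lighter one is eventually selected, then the heavier one was selected before it. So the heavier item always has at least as large a value, and all the constraints hold. By convexity, the system describes the whole of $\sum_j\lambda_jP_j$. ∎
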